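\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\CVaR}{\operatorname{CVaR}}
\newcommand{\DP}{\mathrm{DP}}

\begin{document}
\title{A Scalable Bound Within 5\% of Optimal for a CVaR-LQ Problem, and the Exact Value at Small Tail Levels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider minimizing the worst-case Conditional Value-at-Risk (CVaR), at tail level $\alpha$, of a positive definite quadratic cost for a fully observed linear system on a finite horizon. The disturbances are independent and have zero mean and a known covariance bound. Chapman and Lessard proposed a scalable upper bound for this problem and left its tightness open. We give a convex program, of size linear in the horizon, whose value is an upper bound that never exceeds theirs. It is within a factor $1+\min\{\alpha/8,1/20\}$ of the optimal value for every system, horizon, and initial state, whereas the earlier bound can be loose by an unbounded factor. A companion program gives the optimal value exactly when $\alpha$ is below an explicit threshold that depends on the system and the initial state. Both guarantees are achieved by explicit controllers with one scalar of memory.
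\end{abstract}
\begin{IEEEkeywords}
Stochastic optimal control, Conditional Value-at-Risk, Distributional robustness, Linear systems
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{A}{} controller that minimizes an expected cost may perform poorly on rare trajectories. Robust control guards against such trajectories by treating the disturbance as an opponent \cite{basar}, and linear-exponential-quadratic (LEQR) control does so by weighting large costs exponentially \cite{whittle}. The \emph{Conditional Value-at-Risk} (CVaR) offers a more direct specification: it averages the cost over the worst fraction $\alpha$ of the outcomes \cite{rockafellar}.

This specification is hard to optimize. Dynamic programming requires an augmented state \cite{bauerle}, and the value functions are not quadratic, even for a linear-quadratic (LQ) model. Chapman and Lessard \cite{chapman} addressed this difficulty for independent disturbances of which only the mean and a covariance bound are known. Their main result \cite[Th.~3]{chapman} bounds the functions generated by a minimax value iteration, using a Riccati-like recursion with a free matrix parameter $L$. The result is conditional on a measurability conjecture. Moreover, the value iteration was linked to the control problem only for finitely supported disturbances, under a selection assumption. The tightness of the bound was left open.

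Related results concern other criteria or restricted policies. The worst-case CVaR of a fixed quadratic function of a random vector with two given moments is the value of a semidefinite program \cite{zymler}, and this fact underlies affine control design with CVaR constraints \cite{vanparys}. Kishida and Cetinkaya \cite{kishida} optimize feedback gains for the worst-case CVaR of stationary, one-step, and infinite-horizon quadratic costs. Linear policies are known to be optimal for the \emph{expected} cost under Wasserstein ambiguity around Gaussian laws \cite{taskesen}. Recently, Sopasakis and Vlahakis \cite{sopasakis} derived additive error bounds for \emph{nested} risk measures and a known symmetric law. We are not aware of an approximation guarantee for the problem of \cite{chapman}.

Here, we enclose the optimal value of that problem between the values of two deterministic programs (Theorem~\ref{thm:main}). The upper program is convex and is at least as tight as the bound of \cite{chapman} for every $L$. The two values differ by a factor of at most $1+\min\{\alpha/8,1/20\}$, which is $0.625\%$ at $\alpha=0.05$. The lower value is \emph{equal} to the optimal value if $\alpha$ is below an explicit, state-dependent threshold, and for every $\alpha$ if the initial state lies in an explicit ellipsoid. The lower bound applies to all causal policies, including nonlinear and randomized ones. We also prove the conjecture of \cite{chapman} (Theorem~\ref{thm:dp}) and obtain an unconditional, two-sided strengthening of its main theorem (Corollary~\ref{cor:value}).

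\section{A CVaR-Linear-Quadratic Problem}
\subsection{Notation}
Inequalities between symmetric matrices refer to the semidefinite order, $\|\cdot\|_2$ is the spectral norm, and $(y)_+:=\max(y,0)$. Given the covariance bound $\Sigma>0$, we write $\langle a,b\rangle:=a^T\Sigma^{-1}b$ and $\|a\|^2:=\langle a,a\rangle$ for $a,b\in\R^n$. For a sequence $w=(w_0,\dots,w_{N-1})\in\R^{nN}$, we set $\|w\|^2:=\sum_t\|w_t\|^2$. Gradients are Euclidean and are taken with respect to $w$. Throughout, $\alpha\in(0,1)$ and $\beta:=1-\alpha$. (The case $\alpha=1$ is the risk-neutral problem.)

\subsection{System Model and Optimal Control Problem}
The model is that of \cite{chapman}. The state $X_t\in\R^n$ and the control $U_t\in\R^m$ satisfy
\[
X_{t+1}=AX_t+BU_t+W_t,\qquad t=0,\dots,N-1,\qquad X_0=x,
\]
and the cumulative cost is
\[
Z:=X_N^TQ_fX_N+\sum_{t<N}c(X_t,U_t),\qquad c(x,u):=x^TQx+u^TRu,
\]
with $Q,R,Q_f>0$. Let $\mathcal P_W$ be the set of laws on $\R^n$ with zero mean and covariance at most $\Sigma$. Let $\Gamma$ be the set of joint laws under which the $W_t$ are independent with laws in $\mathcal P_W$. The state is augmented by $S_0=s$ and $S_{t+1}=S_t-c(X_t,U_t)$. A policy in $\Pi$ draws each $U_t$ from a Borel stochastic kernel given $(X_t,S_t)$. The optimal value is
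\begin{equation}\label{eq:problem}
J^*_\alpha(x):=\inf_{\pi\in\Pi}\,\sup_{\gamma\in\Gamma}\,\inf_{s\in\R}\Big(s+\tfrac1\alpha E^{\pi,\gamma}_{x,s}(Z-s)_+\Big),
\end{equation}
where the inner infimum is replaced by $+\infty$ unless $E^{\pi,\gamma}_{x,s}Z<\infty$ for all $s$.

We call a policy \emph{causal} if each $U_t$ is a Borel function of $W_0,\dots,W_{t-1}$ and of a random seed that is independent of the disturbances. For fixed $(x,s)$, every $\pi\in\Pi$ is realized by a causal policy. For a causal policy and a disturbance law, we write $\CVaR_\alpha(Z):=\inf_s\big(s+\frac1\alpha E(Z-s)_+\big)$.

\begin{definition}[Larger Ambiguity Sets]
$\Gamma_{\rm c}$ is the set of joint laws under which the conditional law of each $W_t$, given the earlier disturbances, lies in $\mathcal P_W$ almost surely. $\Gamma_{\rm s}$ is the set of joint laws under which the stacked vector $(W_0,\dots,W_{N-1})$ has zero mean and covariance at most $\operatorname{diag}(\Sigma,\dots,\Sigma)$. Thus $\Gamma\subseteq\Gamma_{\rm c}\subseteq\Gamma_{\rm s}$.
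\end{definition}

\subsection{Value Iteration and the Existing Bound}
The value iteration of \cite{chapman} starts from $V_N(x,s):=(x^TQ_fx-s)_+$ and sets
\begin{equation}\label{eq:vi}
V_t(x,s):=\inf_{u\in\R^m}\psi_t(x,s,u),\qquad
\psi_t(x,s,u):=\sup_{\nu\in\mathcal P_W}\int V_{t+1}\big(Ax+Bu+w_t,\,s-c(x,u)\big)\,\nu(\mathrm dw_t).
\end{equation}
For a matrix $L>0$, let $P^L_N:=Q_f$, $a_N^L:=0$, and
\begin{equation}\label{eq:cl}
P_t^L:=Q+A^T\big((P^L_{t+1})^{-1}+BR^{-1}B^T-(P^L_{t+1}+L)^{-1}\big)^{-1}A,\qquad
a_t^L:=a^L_{t+1}+\tr\big(\Sigma(P^L_{t+1}+L)\big).
\end{equation}
Theorem~3 of \cite{chapman} states that $V_t(x,s)\le\hat V_t^L(x,s):=a_t^L+(x^TP_t^Lx-s)_+$, provided that the $V_t$ are Borel measurable and nonnegative. This proviso is Conjecture~1 of \cite{chapman}. The resulting candidate bound on $J_\alpha^*(x)$ is
\[
\hat J^L_\alpha(x):=\inf_s\big(s+\tfrac1\alpha\hat V_0^L(x,s)\big)=x^TP_0^Lx+a_0^L/\alpha .
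\]

\subsection{Decomposing the Cumulative Cost}
Our bounds use the ordinary linear-quadratic regulator (LQR). Let $P_N:=Q_f$, $b_N:=0$, and
\begin{gather*}
R_t:=R+B^TP_{t+1}B,\qquad K_t:=R_t^{-1}B^TP_{t+1}A,\qquad A_t:=A-BK_t,\\
P_t:=Q+A^TP_{t+1}A-K_t^TR_tK_t,\qquad b_t:=b_{t+1}+\tr(\Sigma P_{t+1}).
\end{gather*}
Write $|v|_t^2:=v^TR_tv$. Along a trajectory, let $v_t:=u_t+K_tx_t$ and $y_t:=Ax_t+Bu_t=A_tx_t+Bv_t$. Completing the square gives
\begin{equation}\label{eq:square}
c(x_t,u_t)+y_t^TP_{t+1}y_t=x_t^TP_tx_t+|v_t|_t^2 .
\end{equation}
Define linear functions of $w\in\R^{nN}$ by $\eta_N:=0$ and
\[
\eta_t:=A_t^T(P_{t+1}w_t+\eta_{t+1}),\qquad z_t(w):=R_t^{-1}B^T(P_{t+1}w_t+\eta_{t+1}).
\]
Let $C(x,w)$ be the \emph{clairvoyant cost}, that is, the minimum of $Z$ over control sequences when $w$ is known in advance. We also need two constants:
\[
\sigma(x)^2:=\sum_{t<N}d_t^T\Sigma d_t\quad\text{with}\quad d_t:=P_{t+1}A_t\cdots A_0x,\qquad\qquad
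\kappa:=\frac1{(\kappa_1+\kappa_2)^2+\kappa_3^2},
\]
where $\kappa_1:=\max\{\|\Sigma^{-1/2}Q^{-1/2}\|_2,\|\Sigma^{-1/2}Q_f^{-1/2}\|_2\}$, $\kappa_2:=\|\Sigma^{-1/2}AQ^{-1/2}\|_2$, and $\kappa_3:=\|\Sigma^{-1/2}BR^{-1/2}\|_2$.

The identity \eqref{eq:decomp} below is known from noncausal control (see \cite{goel,liu}). We include its short proof.

\begin{lemma}[Clairvoyant Cost]\label{lem:clair}
Along every trajectory,
\begin{equation}\label{eq:decomp}
Z=C(x,w)+\sum_{t<N}|v_t+z_t(w)|_t^2 .
\end{equation}
$C$ is a positive semidefinite quadratic form in $(x,w)$, with $C(x,0)=x^TP_0x$ and $C(0,w)\ge\kappa\|w\|^2$. Moreover,
\begin{equation}\label{eq:radialC}
-w^T\nabla C(x,w)\le\min\big\{\tfrac12x^TP_0x,\;2\sigma(x)\|w\|\big\}.
\end{equation}
\end{lemma}
\begin{proof}
Let $g_t:=x_t^TP_tx_t+2\eta_t^Tx_t$. Since $y_t^T(P_{t+1}w_t+\eta_{t+1})=x_t^T\eta_t+v_t^TR_tz_t$, \eqref{eq:square} gives
\[
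c(x_t,u_t)+g_{t+1}-g_t=|v_t+z_t|_t^2+\big(w_t^TP_{t+1}w_t+2\eta_{t+1}^Tw_t-|z_t|_t^2\big).
\]
Sum over $t$. The term in parentheses depends only on $w$, and the $v_t$ may be chosen freely. Hence \eqref{eq:decomp} holds, and $C$ is a quadratic form with $C(x,w)=x^TP_0x+2x^T\eta_0+C(0,w)$. It is nonnegative because $Z$ is.

Let $Z_x$ and $Z_u$ be the state and control parts of $Z$. From $w_t=x_{t+1}-Ax_t-Bu_t$, we get $\|w\|\le(\kappa_1+\kappa_2)\sqrt{Z_x}+\kappa_3\sqrt{Z_u}\le\sqrt{Z/\kappa}$. Thus $C(0,w)\ge\kappa\|w\|^2$.

Finally, $-w^T\nabla C(x,w)=-2x^T\eta_0-2C(0,w)$. This is at most $\frac12x^TP_0x$ because $C(x/2,w)\ge0$. It is at most $2\sigma(x)\|w\|$ because $x^T\eta_0=\sum_td_t^Tw_t$.
\end{proof}

\section{Analysis of the Value Iteration}
We first connect \eqref{eq:vi} to \eqref{eq:problem} without additional assumptions. The proof uses convexity, as anticipated in \cite{chapman}. Define
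\[
J_\alpha^{\DP}(x):=\inf_{s\in\R}\big(s+\tfrac1\alpha V_0(x,s)\big).
\]

\begin{theorem}[Properties of the Value Iteration]\label{thm:dp}
Each $V_t$ is finite, convex, and non-increasing in $s$, and
\begin{equation}\label{eq:growth}
(-s)_+\le V_t(x,s)\le x^TP_tx+b_t+(-s)_+ .
\end{equation}
In particular, $V_t$ is continuous and nonnegative, so \cite[Conjecture~1]{chapman} holds. Furthermore, $J^*_\alpha(x)\le J_\alpha^{\DP}(x)$, and
\begin{equation}\label{eq:legendre}
V_0(x,s)=\sup_{\alpha\in(0,1)}\alpha\big(J_\alpha^{\DP}(x)-s\big).
\end{equation}
\end{theorem}
\begin{proof}
$V_N$ has the stated properties. Suppose that $V_{t+1}$ has them. The integrand in \eqref{eq:vi} is then continuous and nonnegative. It is convex in $(x,s,u)$, because $s-c(x,u)$ is concave and $V_{t+1}$ is convex and non-increasing in its last argument. So $\psi_t$ is convex and non-increasing in $s$. By \eqref{eq:square} and \eqref{eq:growth} at time $t+1$,
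\[
(-s)_+\le\psi_t(x,s,u)\le x^TP_tx+|u+K_tx|_t^2+b_t+(-s)_+ .
\]
Taking the infimum over $u$ preserves convexity and completes the induction.

The functions $\psi_t$ and $V_t$ are finite and convex, hence continuous. Fix $\varepsilon>0$ and a dense sequence $(u^i)$ in $\R^m$. Let $\pi_t(x,s)$ be the first $u^i$ with $\psi_t(x,s,u^i)<V_t(x,s)+\varepsilon$. This defines a Borel policy $\pi\in\Pi$. For every $\gamma\in\Gamma$ and every $s$, we have $EV_{t+1}(X_{t+1},S_{t+1})\le EV_t(X_t,S_t)+\varepsilon$. Therefore $E^{\pi,\gamma}_{x,s}(Z-s)_+\le V_0(x,s)+N\varepsilon<\infty$, and $J^*_\alpha\le J^{\DP}_\alpha$ follows.

For \eqref{eq:legendre}, let $h(a):=\inf_{s'}(as'+V_0(x,s'))$ for $a\in[0,1]$. This function is finite and concave, $h(\alpha)=\alpha J^{\DP}_\alpha(x)$, and $h(a)-as\le V_0(x,s)$. Let $-a^\circ$ be a subgradient of $V_0(x,\cdot)$ at $s$. By \eqref{eq:growth}, $a^\circ\in[0,1]$, and $h(a^\circ)-a^\circ s=V_0(x,s)$. A finite concave function has the same supremum on $(0,1)$ as on $[0,1]$, so \eqref{eq:legendre} holds.
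\end{proof}

\section{Scalable Two-Sided Bounds and the Exact Value}
We now define two programs, labeled $+$ and $\times$. They differ only in how they accumulate the size of a disturbance sequence.

\begin{definition}[Additive and Multiplicative Programs]
For $t=0,\dots,N$ and $\bullet\in\{+,\times\}$, let
\[
r_t^+(w):=1+\sum_{j<t}\|w_j\|^2,\qquad r_t^\times(w):=\prod_{j<t}\big(1+\|w_j\|^2\big),\qquad q_t^\bullet(w):=1-\beta r_t^\bullet(w).
\]
The set $\mathcal D^\bullet:=\{w:q_N^\bullet(w)>0\}$ is open and contains $0$. On this set, $\|w\|^2<\alpha/\beta$ and $0<q_t^\bullet\le\alpha$. Define
\begin{gather}
F^\bullet(w):=C(x,w)+\sum_{t<N}\frac{|z_t(w)|_t^2}{q_t^\bullet(w)},\qquad \Lambda^\bullet:=\inf_{w\in\mathcal D^\bullet}F^\bullet(w),\label{eq:program}\\
J_\alpha^\bullet(x):=\frac{x^TP_0x+b_0-\beta\Lambda^\bullet}{\alpha}.\label{eq:Jbullet}
\end{gather}
\end{definition}

The associated controllers have parameters $\bar w\in\R^{nN}$ and $k_0,\dots,k_{N-1}\in\R^m$. They take the form
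\begin{equation}\label{eq:policy}
u_t=-K_tx_t+\beta\ell_tk_t,\qquad \ell_0=1,\qquad
\ell_{t+1}=\begin{cases}\ell_t+\langle\bar w_t,w_t\rangle&\text{if }\bullet=+,\\[2pt]
\ell_t\,\big(1+\langle\bar w_t,w_t\rangle\big)_+&\text{if }\bullet=\times.\end{cases}
\end{equation}

\begin{theorem}[Near-Optimal Bound and Exact Value]\label{thm:main}
Let $x\in\R^n$, $\alpha\in(0,1)$, and $\rho(\alpha):=1+\min\{\alpha/8,1/20\}$.
\begin{enumerate}
\item[(a)] $J_\alpha^\times(x)\le J_\alpha^*(x)\le J_\alpha^{\DP}(x)\le J_\alpha^+(x)\le\rho(\alpha)\,J_\alpha^\times(x)$.
\item[(b)] Suppose that
\begin{equation}\label{eq:cond}
x^TP_0x\le8\kappa\qquad\text{or}\qquad\alpha\le\frac{4\kappa^2}{4\kappa^2+\sigma(x)^2}.
\end{equation}
Then $J_\alpha^*(x)=J_\alpha^{\DP}(x)=J_\alpha^\times(x)$. A multiplicative controller \eqref{eq:policy} attains this value and minimizes $\sup_\Gamma\CVaR_\alpha(Z)$ over all causal policies.
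\item[(c)] Whether or not \eqref{eq:cond} holds, $J_\alpha^+(x)$ is the minimum of $\sup_{\Gamma_{\rm s}}\CVaR_\alpha(Z)$ over all causal policies. An additive controller \eqref{eq:policy} attains it.
\item[(d)] $J_\alpha^+(x)\le\hat J_\alpha^L(x)$ for every $L>0$.
\end{enumerate}
\end{theorem}

\begin{remark}[About Condition \eqref{eq:cond}]
For each system, horizon, and initial state, \eqref{eq:cond} holds for all sufficiently small $\alpha$. The constant $\kappa$ does not depend on $N$. If $(A,B)$ is stabilizable, then the $P_t$ are bounded uniformly in $N$. So is $\sigma(x)$, because $A_t\cdots A_0x$ is the noise-free LQR trajectory, whose total cost is $x^TP_0x$. In this case the threshold for $\alpha$ stays away from zero as the horizon grows.
\end{remark}

The proof of Theorem~\ref{thm:main} rests on four lemmas. We fix $(x,\alpha)$ and drop the label $\bullet$ when an argument covers both programs. The first lemma uses laws with one dominant atom, in the spirit of the extremal two-point laws in \cite{scarf,samuels}.

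\begin{lemma}[Unfavorable Disturbances]\label{lem:lower}
Let $\varepsilon>0$. There is a disturbance law under which every causal policy has $\CVaR_\alpha(Z)\ge J_\alpha^\bullet(x)-\varepsilon$. It belongs to $\Gamma$ if $\bullet=\times$, and to $\Gamma_{\rm s}$ if $\bullet=+$.
\end{lemma}
\begin{proof}
Since $F$ is continuous on the open set $\mathcal D$, there is a $\bar w\in\mathcal D$ with $F(\bar w)\le\Lambda+\alpha\varepsilon$ and $\bar w_t\ne0$ for all $t$. Write $r_t,q_t,z_t$ for the values at $\bar w$, and set
\[
p_t:=1-\frac{r_t}{r_{t+1}}\in(0,1),\qquad\lambda_t:=\frac{1-p_t}{p_t}\|\bar w_t\|^2 .
\]
Then $\lambda_t=1$ if $\bullet=\times$, and $\lambda_t=r_t$ if $\bullet=+$. Independently for each $t$, toss a coin with success probability $1-p_t$. On success, put $\tilde W_t:=\bar w_t$. On failure, draw $\tilde W_t$ from the degenerate Gaussian law with
\[
\text{mean}\quad-\frac{1-p_t}{p_t}\,\bar w_t\qquad\text{and covariance}\quad\frac{\lambda_t}{p_t}\Big(\Sigma-\frac{\bar w_t\bar w_t^T}{\|\bar w_t\|^2}\Big).
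\]
This matrix is positive semidefinite by the Cauchy--Schwarz inequality. The vector $\tilde W_t$ has zero mean, and its covariance is
\[
\Big(1-p_t+\frac{(1-p_t)^2}{p_t}-\frac{\lambda_t}{\|\bar w_t\|^2}\Big)\bar w_t\bar w_t^T+\lambda_t\Sigma=\lambda_t\Sigma .
\]
Let $D_t$ be the event that coins $0,\dots,t-1$ all succeed. It has probability $1/r_t$. Put $W_t:=\tilde W_t$ if $\bullet=\times$, and $W_t:=1_{D_t}\tilde W_t$ if $\bullet=+$. In both cases, $W_t$ has zero mean given the past and has covariance $\Sigma$. Hence the law belongs to the stated set.

Consider a causal policy, with its seed independent of the construction above. We may assume that $EZ<\infty$, so all states and controls are square integrable. By \eqref{eq:square},
\begin{equation}\label{eq:mean}
EZ=x^TP_0x+b_0+\sum_{t<N}E|v_t|_t^2 .
\end{equation}
Let $\tilde v_t$ be the value of $v_t$ obtained when the policy is fed the sequence $\bar w$. It depends only on the seed and equals $v_t$ on $D_t$. Thus $E|v_t|_t^2\ge E|\tilde v_t|_t^2/r_t$.

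The variable $\zeta:=\beta r_N1_{D_N}$ lies in $[0,1]$ and has mean $\beta$. For every $s$, \eqref{eq:decomp} and \eqref{eq:mean} give
\begin{align*}
\alpha s+E(Z-s)_+&\ge\alpha s+E\big[(1-\zeta)(Z-s)\big]=EZ-E[\zeta Z]\\
&\ge x^TP_0x+b_0-\beta C(x,\bar w)+\sum_{t<N}E\Big[\frac{|\tilde v_t|_t^2}{r_t}-\beta|\tilde v_t+z_t|_t^2\Big].
\end{align*}
Since $q_t=1-\beta r_t>0$,
\begin{equation}\label{eq:minv}
\min_{v\in\R^m}\Big(\frac{|v|_t^2}{r_t}-\beta|v+z_t|_t^2\Big)=-\frac{\beta|z_t|_t^2}{q_t}.
\end{equation}
Therefore $\alpha\CVaR_\alpha(Z)\ge x^TP_0x+b_0-\beta F(\bar w)\ge\alpha(J_\alpha^\bullet(x)-\varepsilon)$.
\end{proof}

The next lemma supplies the controller parameters. The infimum in \eqref{eq:program} may be approached where some $q_t$ vanish, so we use a barrier argument.

\begin{lemma}[Multipliers]\label{lem:mult}
There are $\bar w$ in the closure of $\mathcal D$, vectors $k_0,\dots,k_{N-1}$, and a scalar $\mu_N\ge0$ with the following properties. Put $\mu_t:=|k_t|_t^2$ for $t<N$, and $\phi(w):=C(x,w)+2\sum_{t<N}k_t^TR_tz_t(w)$. Then $z_t(\bar w)=q_t(\bar w)k_t$ for $t<N$, and
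\begin{gather}
\nabla\phi(\bar w)+\beta\sum_{t=0}^N\mu_t\nabla r_t(\bar w)=0,\label{eq:stat}\\
\phi(\bar w)-\sum_{t=0}^N\mu_tq_t(\bar w)=\Lambda,\label{eq:val}\\
\beta\sum_{t=0}^N\mu_t\,\bar w^T\nabla r_t(\bar w)\le\min\big\{\tfrac12x^TP_0x,\;2\sigma(x)\sqrt{\alpha/\beta}\big\}.\label{eq:radial}
\end{gather}
\end{lemma}
\begin{proof}
For $\varepsilon\in(0,1)$, the function $F-\varepsilon\log q_N$ tends to $+\infty$ at the boundary of the bounded open set $\mathcal D$. So it has a minimizer $w^\varepsilon\in\mathcal D$. For each $w\in\mathcal D$, we have $\Lambda\le F(w^\varepsilon)\le F(w)-\varepsilon\log q_N(w)$. Hence $F(w^\varepsilon)\to\Lambda$ as $\varepsilon\to0$.

Put $k_t:=z_t(w^\varepsilon)/q_t(w^\varepsilon)$ and $\mu_N:=\varepsilon/q_N(w^\varepsilon)$. Stationarity at $w^\varepsilon$ is then \eqref{eq:stat}, and the left side of \eqref{eq:val} equals $F(w^\varepsilon)-\varepsilon$. Multiplying \eqref{eq:stat} by $w=w^\varepsilon$ gives
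\begin{equation}\label{eq:radial2}
\beta\sum_{t\le N}\mu_t\,w^T\nabla r_t(w)+2\sum_{t<N}\mu_tq_t(w)=-w^T\nabla C(x,w).
\end{equation}
Together with \eqref{eq:radialC}, this proves \eqref{eq:radial} at $w^\varepsilon$.

It remains to bound the multipliers. We have $w^T\nabla r_t^+(w)=2(r_t^+-1)$. With $p_j:=\|w_j\|^2/(1+\|w_j\|^2)$, we also have
\begin{equation}\label{eq:gradr}
w^T\nabla r_t^\times(w)=2r_t^\times\sum_{j<t}p_j\ge2r_t^\times\Big(1-\prod_{j<t}(1-p_j)\Big)=2(r_t^\times-1).
\end{equation}
Add $2\mu_Nq_N=2\varepsilon$ to \eqref{eq:radial2} and use $\beta(r_t-1)+q_t=\alpha$. This yields $2\alpha\sum_{t\le N}\mu_t\le\frac12x^TP_0x+2\varepsilon$. Thus $(w^\varepsilon,k,\mu_N)$ is bounded, and any limit point as $\varepsilon\to0$ has the required properties.
\end{proof}

We now bound $(Z-s)_+$ on every trajectory by a function whose mean is controlled by two moments. In the additive case this function is quadratic, as in \cite{scarf,zymler,chapman}. In the multiplicative case it contains a product over time. The product lets us use more than the absence of correlation, and it leads to the exact value.

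\begin{lemma}[Performance of the Controllers]\label{lem:upper}
Let $\bullet=+$, or let $\bullet=\times$ and assume \eqref{eq:cond}. Take the parameters from Lemma~\ref{lem:mult}, and set $\bar r_t:=r_t(\bar w)$ and $\bar s:=\Lambda+\beta\sum_{t\le N}\mu_t\bar r_t$. Then
\[
\bar s+\tfrac1\alpha V_0(x,\bar s)\le J_\alpha^\bullet(x).
\]
The controller \eqref{eq:policy} has $\CVaR_\alpha(Z)\le J_\alpha^\bullet(x)$ under every law in $\Gamma_{\rm c}$. If $\bullet=+$, this holds under every law in $\Gamma_{\rm s}$.
\end{lemma}
\begin{proof}
\emph{Step 1: a pathwise inequality.} We claim that, for every $w\in\R^{nN}$, the closed-loop cost satisfies
\begin{equation}\label{eq:path}
(Z-\bar s)_+\le Z-\bar s+\beta^2\mu_N\ell_N^2 .
\end{equation}
It suffices to show that the right side is nonnegative. We have $|v_t+z_t|_t^2\ge2k_t^TR_t(v_t+z_t)-\mu_t$ and $\beta^2\ell_N^2\ge2\beta\ell_N-1$. Since $v_t=\beta\ell_tk_t$, \eqref{eq:decomp} gives
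\[
Z+\beta^2\mu_N\ell_N^2\ge\phi(w)+\sum_{t\le N}\mu_t(2\beta\ell_t-1).
\]
Let $\tilde\ell_t:=\bar r_t+\frac12\nabla r_t(\bar w)^T(w-\bar w)$. Expanding the quadratic function $\phi$ about $\bar w$, and using \eqref{eq:stat} and \eqref{eq:val}, we get
\begin{align*}
\phi(w)&=\Lambda+\sum_{t\le N}\mu_t(1-\beta\bar r_t)-2\beta\sum_{t\le N}\mu_t(\tilde\ell_t-\bar r_t)+C(0,w-\bar w)\\
&=\bar s+\sum_{t\le N}\mu_t(1-2\beta\tilde\ell_t)+C(0,w-\bar w).
\end{align*}
By Lemma~\ref{lem:clair}, it follows that
\begin{equation}\label{eq:slack}
Z-\bar s+\beta^2\mu_N\ell_N^2\ge\kappa\|w-\bar w\|^2-2\beta\sum_{t\le N}\mu_t(\tilde\ell_t-\ell_t).
\end{equation}
If $\bullet=+$, then $\tilde\ell_t=\ell_t$, and \eqref{eq:path} follows.

If $\bullet=\times$, put $e_j:=\langle\bar w_j,w_j-\bar w_j\rangle/(1+\|\bar w_j\|^2)$. Then
\[
\tilde\ell_t=\bar r_t\Big(1+\sum_{j<t}e_j\Big),\qquad\ell_t=\bar r_t\prod_{j<t}(1+e_j)_+ .
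\]
Let $e':=\sum_{j<t}(e_j)_+$ and $e'':=\sum_{j<t}(-e_j)_+$. Grouping the factors by the sign of $e_j$ gives
\[
\prod_{j<t}(1+e_j)_+\ge(1+e')(1-e'')_+\ge1+\sum_{j<t}e_j-e'e'' .
\]
Also, $e'e''\le\frac14\big(\sum_{j<t}|e_j|\big)^2$ and $|e_j|\le\sqrt{p_j}\,\|w_j-\bar w_j\|$, where $p_j:=\|\bar w_j\|^2/(1+\|\bar w_j\|^2)$. By the Cauchy--Schwarz inequality and the first equality in \eqref{eq:gradr},
\[
\tilde\ell_t-\ell_t\le\frac{\bar r_t}4\Big(\sum_{j<t}p_j\Big)\|w-\bar w\|^2=\frac18\,\bar w^T\nabla r_t(\bar w)\,\|w-\bar w\|^2 .
\]
Condition \eqref{eq:cond} says precisely that the right side of \eqref{eq:radial} is at most $4\kappa$. Hence the right side of \eqref{eq:slack} is nonnegative, and \eqref{eq:path} holds.

\emph{Step 2: comparison with the value iteration.} Run the controller from $(x_0,s_0)=(x,\bar s)$. For $j\ge t$, let
\[
m_{t,j}:=\ell_t^2+\bar r_j-\bar r_t\quad\text{if }\bullet=+,\qquad\qquad m_{t,j}:=\ell_t^2\,\bar r_j/\bar r_t\quad\text{if }\bullet=\times.
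\]
Define a continuous function of $(w_0,\dots,w_{t-1})$ by
\[
\Psi_t:=x_t^TP_tx_t+b_t-s_t+\beta^2\sum_{j=t}^N\mu_jm_{t,j}.
\]
Let $\nu\in\mathcal P_W$. Under $\nu$, the variable $\langle\bar w_t,w_t\rangle$ has zero mean and variance at most $\|\bar w_t\|^2$. So $\int m_{t+1,j}\,\nu(\mathrm dw_t)\le m_{t,j}$ for $j>t$. Since $|v_t|_t^2=\beta^2\mu_tm_{t,t}$, \eqref{eq:square} yields
\begin{equation}\label{eq:super}
\int\Psi_{t+1}\,\nu(\mathrm dw_t)\le\Psi_t .
\end{equation}
The function $\Psi_N$ is the right side of \eqref{eq:path}, so $\Psi_N\ge(Z-\bar s)_+=V_N(x_N,s_N)$. By \eqref{eq:vi}, \eqref{eq:super}, and backward induction, $\Psi_t\ge V_t(x_t,s_t)\ge0$ on every trajectory. Moreover,
\[
\Psi_0=x^TP_0x+b_0-\bar s+\beta(\bar s-\Lambda)=\alpha\big(J_\alpha^\bullet(x)-\bar s\big),
\]
which proves the first claim.

Under a law in $\Gamma_{\rm c}$, \eqref{eq:super} gives $E(Z-\bar s)_+\le E\Psi_N\le\Psi_0$, which proves the second claim. If $\bullet=+$, the controller is affine in $w$, so $\Psi_N$ is a convex quadratic function of $w$. Its mean under a law in $\Gamma_{\rm s}$ is at most its mean under independent $\mathcal N(0,\Sigma)$ disturbances, and the latter is at most $\Psi_0$.
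\end{proof}

\begin{lemma}[Comparison of the Two Programs]\label{lem:ratio}
It holds that $J_\alpha^+(x)\le\rho(\alpha)J_\alpha^\times(x)$.
\end{lemma}
\begin{proof}
Define
\[
\tau:=-\log\beta,\qquad\theta:=\sqrt{\beta\tau/\alpha}\in(0,1),\qquad\xi:=\sqrt{x^TP_0x},\qquad\delta:=\xi-\sqrt{\Lambda^+}.
\]
Since $F^+\ge0$ and $F^+(0)=\xi^2$, we have $0\le\delta\le\xi$.

Let $w\in\mathcal D^+$. By concavity, $\log(1+a)\ge\theta^2a$ for $a\in[0,\alpha/\beta]$. Hence $r_t^\times(\theta w)\le\exp\big(\theta^2\sum_{j<t}\|w_j\|^2\big)\le r_t^+(w)$. So $\theta w\in\mathcal D^\times$ and $F^\times(\theta w)\le H(x,\theta w)$, where
\[
H(x',w'):=C(x',w')+\sum_{t<N}|z_t(w')|_t^2/q_t^+(w).
\]
$H$ is a positive semidefinite quadratic form, so $\sqrt H$ is convex. Thus $\sqrt{H(x,\theta w)}\le\theta\sqrt{F^+(w)}+(1-\theta)\xi$. Taking the infimum over $w$ gives $\sqrt{\Lambda^\times}\le\xi-\theta\delta$. With $\omega:=2\xi-(1+\theta)\delta\ge0$, we obtain
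\begin{equation}\label{eq:gap}
\alpha(J_\alpha^+-J_\alpha^\times)=\beta(\Lambda^\times-\Lambda^+)\le\beta(1-\theta)\,\delta\omega .
\end{equation}

Next, let $H_0(x,w):=C(x,w)+\sum_t|z_t(w)|_t^2$. By \eqref{eq:decomp}, this is the cost of the LQR policy. The form $H_0(0,\cdot)$ is positive semidefinite and has mean $b_0$ under independent $\mathcal N(0,\Sigma)$ disturbances. In the coordinates $\Sigma^{-1/2}w_t$, its trace is therefore $b_0$, so $H_0(0,w)\le b_0\|w\|^2$. For $w\in\mathcal D^+$, the triangle inequality gives
\[
\sqrt{F^+(w)}\ge\sqrt{H_0(x,w)}\ge\xi-\sqrt{b_0\alpha/\beta}.
\]
Hence $b_0\ge\beta\delta^2/\alpha$, and
\[
\alpha J_\alpha^+=\xi^2+b_0-\beta(\xi-\delta)^2\ge\frac{(\alpha\xi+\beta\delta)^2}\alpha\ge\big(2-\alpha(1-\theta)\big)\,\delta\omega .
\]
The last step applies the arithmetic--geometric mean inequality to $2(\alpha\xi+\beta\delta)=\alpha\omega+(2-\alpha(1-\theta))\delta$. Subtracting \eqref{eq:gap} gives $\alpha J_\alpha^\times\ge(1+\theta)\delta\omega$. Using \eqref{eq:gap} once more, we find
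\[
J_\alpha^+-J_\alpha^\times\le\beta\,\frac{1-\theta}{1+\theta}\,J_\alpha^\times .
\]

Finally, $\theta^{-2}=e^{\tau/2}\sinh(\tau/2)/(\tau/2)\le\exp(\tau/2+\tau^2/24)$. Therefore
\[
\beta\,\frac{1-\theta}{1+\theta}=e^{-\tau}\tanh\big(\tfrac14\log\theta^{-2}\big)\le e^{-\tau}\,\frac{12\tau+\tau^2}{96}.
\]
The right side is at most $\alpha/8$ because $\tau+\tau^2/12\le e^\tau-1$. Its maximum over $\tau>0$ occurs at $\tau=\sqrt{37}-5$ and equals $0.04997\ldots<1/20$.
\end{proof}

We now combine the lemmas.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) The law in Lemma~\ref{lem:lower} depends neither on the policy nor on $s$, and each pair $(\pi,s)$ is realized by a causal policy. Hence $J^\times_\alpha\le J^*_\alpha$. The remaining inequalities follow, in order, from Theorem~\ref{thm:dp}, Lemma~\ref{lem:upper} with $\bullet=+$, and Lemma~\ref{lem:ratio}.

(b) Lemma~\ref{lem:upper} with $\bullet=\times$ gives $J_\alpha^{\DP}\le J_\alpha^\times$, so the three values agree by (a). The same lemma bounds the worst-case CVaR of the controller by $J_\alpha^\times$. By Lemma~\ref{lem:lower}, no causal policy does better.

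(c) Apply Lemmas~\ref{lem:lower} and \ref{lem:upper} with $\bullet=+$.

(d) Write $P:=P_{t+1}^L$ and $\tilde P:=P+PL^{-1}P=(P^{-1}-(P+L)^{-1})^{-1}$. By Young's inequality,
\[
(y_t+w_t)^TP(y_t+w_t)\le y_t^T\tilde Py_t+w_t^T(P+L)w_t .
\]
Choose $u_t$ to minimize $c(x_t,u_t)+y_t^T\tilde Py_t$. By \eqref{eq:cl}, the minimum is $x_t^TP_t^Lx_t$. Summing over $t$ gives $Z\le x^TP_0^Lx+\sum_tw_t^T(P_{t+1}^L+L)w_t$ on every trajectory. Taking $s=x^TP_0^Lx$ shows that this policy has $\CVaR_\alpha(Z)\le\hat J_\alpha^L(x)$ under every law in $\Gamma_{\rm s}$. Now apply (c).
\end{proof}

We can also state the improvement in the form of \cite[Th.~3]{chapman}. Let $V_t^\bullet(x,s):=\sup_{\alpha\in(0,1)}\alpha(J_\alpha^\bullet(x)-s)$, where $J_\alpha^\bullet$ is computed for the horizon $N-t$.

\begin{corollary}[Bounds on the Value Functions]\label{cor:value}
For all $t<N$, $L>0$, and $(x,s)\in\R^n\times\R$,
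\[
V_t^\times(x,s)\le V_t(x,s)\le V_t^+(x,s)\le\hat V_t^L(x,s),\qquad V_t^+(x,s)\le1.05\,V_t(x,s/1.05).
\]
If $x^TP_tx\le8\kappa$, then $V_t(x,s)=V_t^\times(x,s)$ for every $s$.
\end{corollary}
\begin{proof}
By time invariance, we may take $t=0$. Theorem~\ref{thm:main} gives $J^\times_\alpha\le J^{\DP}_\alpha\le J^+_\alpha\le\min\{\hat J^L_\alpha,\,1.05J^{\DP}_\alpha\}$. If $x^TP_0x\le8\kappa$, the first inequality is an equality for all $\alpha$. The claims follow from \eqref{eq:legendre} and $\sup_\alpha\alpha(\hat J_\alpha^L(x)-s)=\hat V_0^L(x,s)$.
\end{proof}

\begin{remark}[Computation]
The additive program is convex because each $q_t^+$ is concave. To expose its sparsity, represent $C(x,w)$ as a minimum over an auxiliary trajectory, and treat the $\eta_t$ and $q_t$ as variables, with
\[
q_0=\alpha,\qquad q_{t+1}\le q_t-\beta\|w_t\|^2,\qquad q_N\ge0 .
\]
The result is a second-order cone program with $O(N(n+m))$ variables, in which only adjacent stages are coupled. An interior-point iteration thus costs $O(N(n+m)^3)$ operations, as in model predictive control \cite{rao}. Unlike the recursion \eqref{eq:cl}, the program is solved anew for each $(x,\alpha)$. The multiplicative program is convex when $\alpha\le1/2$. Indeed, $\|w_j\|<1$ on $\mathcal D^\times$ in that case, and $\log(1+\|w_j\|^2)$ is convex on the unit ball.
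\end{remark}

\begin{remark}[Controller Synthesis]
Use the multiplicative program if \eqref{eq:cond} holds and $\alpha\le1/2$, and the additive program otherwise.
\begin{enumerate}
\item Compute the LQR matrices $P_t$, $R_t$, and $K_t$.
\item Solve \eqref{eq:program} to obtain $\bar w$. Set $k_t=z_t(\bar w)/q_t(\bar w)$. If some $q_t(\bar w)$ vanish, use the limit from the proof of Lemma~\ref{lem:mult}.
\item At time $t$, apply \eqref{eq:policy}, recover $w_t=x_{t+1}-Ax_t-Bu_t$, and update $\ell_t$.
\end{enumerate}
These controllers store $\ell_t$ in place of $S_t$. The proof of Theorem~\ref{thm:dp} provides policies in $\Pi$ with the same guarantees over $\Gamma$, up to an arbitrarily small error.
\end{remark}

\begin{remark}[Relation to LEQR and LQ Games]
In LEQR, in LQ games, and in \eqref{eq:cl}, risk aversion modifies the Riccati recursion. Here the recursion is the risk-neutral one, and risk aversion enters through the term $\beta\ell_tk_t$. Also, $\bar w$ \emph{minimizes} a cost, because it describes the benign outcome that CVaR discards. In Lemma~\ref{lem:lower}, $q_t=E[1-\zeta\mid D_t]$ is the tail weight that remains after the disturbance has followed $\bar w$ for $t$ steps. It plays the role of the running risk level in \cite{pflug}.
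\end{remark}

\begin{remark}[Relation to Semidefinite Bounds]
For a fixed affine policy, the worst-case CVaR given two moments of the stacked disturbance can be evaluated as in \cite{zymler}. By Theorem~\ref{thm:main}(c), no guarantee that is valid on all of $\Gamma_{\rm s}$ can improve on $J_\alpha^+$, even with nonlinear policies. Certifying a structured policy by a matching disturbance law is also the strategy of \cite{taskesen}, where the criterion is an expectation and the matching law is Gaussian.
\end{remark}

\section{Examples}
The following special case lets us compare the bounds by hand.

\begin{corollary}[A Closed Form]\label{cor:closed}
Let $u^\circ$ minimize $\alpha c(x,u)+(Ax+Bu)^TP_1(Ax+Bu)$, and put $y:=Ax+Bu^\circ$. If $\|y\|^2<\alpha/\beta$, then
\[
J_\alpha^*(x)=J_\alpha^+(x)=J_\alpha^\times(x)=c(x,u^\circ)+\frac{y^TP_1y+b_0}\alpha .
\]
\end{corollary}
\begin{proof}
Apply $u^\circ$ followed by the LQR policy, and take $s=c(x,u^\circ)\le Z$. Then $E(Z-s)_+\le y^TP_1y+b_0$ on $\Gamma_{\rm s}$. By Theorem~\ref{thm:main}(c), $J_\alpha^+(x)$ is at most the stated value.

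Conversely, let $\bar w:=(-y,0,\dots,0)\in\mathcal D^\times$, so that $z_t(\bar w)=0$ for $t\ge1$. Write $y_u:=Ax+Bu$. By \eqref{eq:square}, \eqref{eq:decomp}, and \eqref{eq:minv} at $t=0$,
\[
\alpha J_\alpha^\times(x)\ge x^TP_0x+b_0-\beta F^\times(\bar w)=b_0+\min_u\big(\alpha c(x,u)+y_u^TP_1y_u-\beta(y_u-y)^TP_1(y_u-y)\big).
\]
The function being minimized has Hessian $2\alpha R_0>0$ and is stationary at $u^\circ$. This gives the matching lower bound.
\end{proof}

Consider the scalar system simulated in \cite{chapman}, with $A=B=R=Q_f=\Sigma=1$, $Q=10^{-3}$, $N=4$, and $x=1$, at $\alpha=0.05$. Here $P_1\approx0.2518$, $b_0\approx2.0876$, and $y^2\approx0.0274<1/19$. Corollary~\ref{cor:closed} gives
\[
J^*_{0.05}(1)=J^+_{0.05}(1)\approx42.59 .
\]
In contrast, $\hat J^L_{0.05}(1)>80$ for every $L>0$. To see this, note that if $L<1$ and $P^L_{t+1}\ge1-L$, then \eqref{eq:cl} gives $P_t^L\ge(1+L/(1-L))^{-1}=1-L$. Hence $P_t^L+L\ge1$ for all $t$ and all $L>0$, and so $a_0^L\ge4$.

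The loss can be unbounded. Let $A=Q=Q_f=R=\Sigma=1$, $B=0$, and $x=0$. Corollary~\ref{cor:closed} gives $J_\alpha^*(0)=J_\alpha^+(0)=N(N+1)/(2\alpha)$. The recursion \eqref{eq:cl} becomes $P_t^L=1+P_{t+1}^L+(P_{t+1}^L)^2/L$. Thus $P^L_{N-j}\ge j+1$, and consequently $P^L_{N-j}\ge\sum_{i\le j}i^2/L\ge j^3/(3L)$. For every $L>0$,
\[
a_0^L\ge NL+\frac{(N-1)^4}{12L}\ge(N-1)^2\sqrt{N/3}.
\]
So the ratio $\inf_L\hat J_\alpha^L(0)/J_\alpha^*(0)$ grows at least as fast as a constant times $\sqrt N$.

\section{Concluding Remarks}
For the finite-horizon CVaR-LQ problem of \cite{chapman}, a sparse convex program determines the optimal value within a factor $1+\min\{\alpha/8,1/20\}$. Replacing a sum by a product in that program gives the exact value under condition \eqref{eq:cond}. In both cases, the controller adds to the LQR feedback a feedforward term scaled by a single scalar state.

Condition \eqref{eq:cond} is sufficient, and we do not claim that it is necessary. An exact formula for all $(x,\alpha)$ remains open. Output feedback, input constraints, and disturbances that must share one unknown law are other natural directions.

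\end{document}
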